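# A short proof of the concentration of eigenvector overlaps in large sample covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y=\sqrt N\,\Sigma^{1/2}X$ be an $M\times N$ data matrix with population covariance $\Sigma$, where $X$ has independent entries and $M\asymp N$. Lin and Pan proved that the overlaps of the singular vectors of $Y$ with respect to bounded deterministic matrices concentrate around explicit values. Their error ranges from $N^{-1/2}$ in the bulk to $N^{-1/6}$ at the spectral edges. We give a short proof of their theorem under the same assumptions, and obtain the optimal error $N^{-1/2}$ up to the edges. The only probabilistic inputs are the single resolvent local law and eigenvalue rigidity. The argument uses one spectral scale, one control parameter, and Taylor's formula to second order.

**Contents**

1. Introduction
2. Overlaps of singular vectors
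3. Resolvent bounds on a single scale
4. A self-improving estimate
5. Representation by underlined terms
6. Proof of the deterministic lemmas

## 1 Introduction

When the dimension $M$ is comparable to the sample size $N$, the sample covariance matrix $\hat\Sigma=YY^\top/N$ is a poor estimator of $\Sigma$. The nonlinear shrinkage method of Ledoit and Wolf [13] improves it by keeping its eigenvectors $\mathbf u_i$ and replacing its eigenvalues. For the Frobenius loss, the best replacement for the $i$-th eigenvalue is the overlap $\langle\mathbf u_i,\Sigma\mathbf u_i\rangle$. Ledoit and Péché [12] computed the limit of these overlaps after averaging over macroscopic sets of indices. To quantify the loss of the estimator, one needs to understand them individually.

This was achieved by Lin and Pan [15, Theorem 2.2]. For the left and right singular vectors $\mathbf u_i,\mathbf v_i$ of $Y$ and bounded deterministic matrices $D_1,D_2,D_3$, they showed that

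$$\langle\mathbf u_i,D_1\mathbf u_j\rangle,\qquad\langle\mathbf v_i,D_2\mathbf v_j\rangle,\qquad\langle\mathbf u_i,D_3\mathbf v_j\rangle$$

concentrate with high probability and at an explicit rate. At the same time, Ding, Li and Yang [6] obtained $L^1$ convergence of $\langle\mathbf u_i,D_1\mathbf u_i\rangle$ from the eigenvector moment flow.

Such concentration is known as eigenstate thermalization. It was proved for Wigner matrices by Cipolloni, Erdős and Schröder [4], and in the bulk of deformed ensembles in [2, 3]. Following [3], Lin and Pan derive four coupled local laws for resolvent chains, two averaged and two isotropic, on all spectral scales. Their proof requires three regularizations of observables, a sequence of nested spectral domains, an analysis of the two-body stability operator near the edges, and a case-by-case treatment of higher cumulants.

Three later works are closely related. Nykyforchyn [16] uses the zigzag strategy to obtain bounds in terms of the Hilbert–Schmidt norm of the observable, for complex data, well-conditioned $\Sigma$ and bulk indices. Erdős, Henheik and Riabov [7] use the same strategy to find the optimal rates for correlated Hermitian matrices, including edges and cusps. Their mean-field condition excludes the block matrix (2.2) below. Henheik and Knowles [9] give a short proof for ensembles that are invariant under permutations of the coordinates, a symmetry absent for general $\Sigma$. None of these results contains the theorem of Lin and Pan.

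In this article we prove that theorem directly. Three observations make the proof short.

- **One scale suffices.** All resolvents are taken at distance $\eta=N^{-1+\varepsilon}$ from the real axis. On this scale, eigenvector delocalization bounds every isotropic chain by averaged ones, with a loss that we can afford. No isotropic multi-resolvent law is needed, and the whole non-Gaussian contribution is one Taylor remainder, estimated in absolute value.
- **The stability equation need only be solved up to block scalars.** Multiples of the two block identities are removed by resolvent identities. Modulo these, the equation has an explicit bounded solution (Lemma 5.1). We never invert the stability operator or compute the deterministic approximation of a chain.
- **Regularity can be defined at real energies.** It is then one linear condition, which depends on the energy in a Lipschitz manner up to the edges (Lemma 3.3). The probabilistic argument does not distinguish between bulk and edge.

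As a by-product, we obtain the rate $N^{-1/2}$ at the edges, which was left open in [15, Remark 2.4].

Several ingredients are borrowed. The reduction to a two-resolvent trace, the bootstrap over spectral windows and the underline notation come from [4]. Splitting long chains by means of $|G|$ is the idea behind the reduction inequalities of [5]. The need to regularize the auxiliary matrix in the underlined term was recognized in [3], and our condition on it is a version of the pre-regularization in [15]. The importance of centring on the real axis near an edge was established in [7]. Recursive moment estimates by approximate integration by parts are standard; see [8, 10, 14].

Section 2 states the result. Section 3 deduces it from a bound on two resolvent traces, which is proved in Sections 4 and 5. Two deterministic lemmas are proved in Section 6.

**Notations.** We write $a\lesssim b$ if $a\le Cb$ for a constant independent of $N$, and $a\asymp b$ if also $b\lesssim a$. An event holds *with high probability* if, for every $C>0$, its probability is at least $1-N^{-C}$ for large $N$. We write $\mathcal Y\prec\mathcal Z$, or $\mathcal Y=O_\prec(\mathcal Z)$, if $|\mathcal Y|\le N^\delta\mathcal Z$ with high probability for every $\delta>0$, where the threshold for $N$ is uniform in all parameters. By a union bound, $\prec$ is preserved by finite products and by sums and maxima of polynomially many terms.

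For a square matrix $A$ of any size, we set $\langle A\rangle=N^{-1}\operatorname{tr}A$, $\Im A=(A-A^*)/2\mathrm i$ and $|A|=(A^*A)^{1/2}$. The operator and Frobenius norms are $\|A\|$ and $\|A\|_{\mathrm F}$. Scalars are identified with multiples of the identity.

## 2 Overlaps of singular vectors

We work under the six assumptions of [15]. Let $\tau>0$ be a small constant, and let $\Sigma$ be a deterministic real symmetric matrix with eigenvalues $\sigma_1\ge\dots\ge\sigma_M\ge0$.

**Assumption 1** (Dimensions). $\tau\le M/N\le\tau^{-1}$.

**Assumption 2** (Entries). $Y=\sqrt N\,\Sigma^{1/2}X$, where the entries $x_{i\mu}$ of $X$ are real and independent, with mean zero and variance $1/N$. For each $p\in\mathbb N$ there is a constant $C_p$ with $\mathbb E|x_{i\mu}|^p\le C_pN^{-p/2}$.

**Assumption 3** (Bounded population). $\sigma_1\le\tau^{-1}$.

**Assumption 4** (Nondegenerate population). At least $\tau M$ of the $\sigma_i$ exceed $\tau$.

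The other two assumptions concern the deformed Marčenko–Pastur law, for which we recall some facts from [17] and [11, Section 2]. For $\Im z>0$, the equation

$$z=f(\mathfrak m),\qquad f(x):=-\frac1x+\big\langle\Sigma(1+x\Sigma)^{-1}\big\rangle,\tag{2.1}$$

has a unique solution $\mathfrak m=\mathfrak m(z)$ with $\Im\mathfrak m>0$. It is the Stieltjes transform of a probability measure $\varrho$ on $[0,\infty)$, and it extends continuously to $\mathbb R\setminus\{0\}$. The mass of $\varrho$ at zero is $(1-N^{-1}\operatorname{rank}\Sigma)_+$. On $(0,\infty)$ it has the density $\varrho(\lambda)=\pi^{-1}\Im\mathfrak m(\lambda)$, supported on $\bigcup_{k=1}^K[\mathfrak a_{2k},\mathfrak a_{2k-1}]$, where $1\gtrsim\mathfrak a_1\ge\dots\ge\mathfrak a_{2K}\ge 0$.

**Assumption 5** (Regular edges). For all $k\neq\ell$ and all $i$, we have $\mathfrak a_k\ge\tau$, $|\mathfrak a_k-\mathfrak a_\ell|\ge\tau$ and $|1+\mathfrak m(\mathfrak a_k)\sigma_i|\ge\tau$.

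**Assumption 6** (Regular bulk). For each $\delta>0$ there is a constant $c(\delta)>0$ such that $\varrho\ge c(\delta)$ on $\bigcup_k[\mathfrak a_{2k}+\delta,\mathfrak a_{2k-1}-\delta]$.

Write the singular value decomposition as $Y=\sqrt N\sum_is_i\mathbf u_i\mathbf v_i^\top$ with $s_1\ge s_2\ge\cdots$, and put

$$H:=\frac1{\sqrt N}\begin{bmatrix}0&Y\\Y^\top&0\end{bmatrix},\qquad\boldsymbol\xi_i:=\frac1{\sqrt2}\begin{bmatrix}\mathbf u_i\\\mathbf v_i\end{bmatrix},\qquad G(w):=(H-w)^{-1}.\tag{2.2}$$

Thus $H\boldsymbol\xi_i=s_i\boldsymbol\xi_i$. For $\Re w>0$ and $\Im w\ge0$, define

$$m(w):=w\,\mathfrak m(w^2),\qquad\Gamma(w):=-(w+m(w)\Sigma)^{-1},\qquad\Pi(w):=\begin{bmatrix}\Gamma(w)&0\\0&m(w)I_N\end{bmatrix}.$$

By Assumption 6, $\Im m>0$ on the open set

$$\mathbb S:=\bigcup_{k=1}^K\big(\sqrt{\mathfrak a_{2k}},\sqrt{\mathfrak a_{2k-1}}\big).$$

The numbers $N_k:=N\varrho([\mathfrak a_{2k},\mathfrak a_{2k-1}])$ are integers [11, Lemma A.1]. Their sum is $N_*:=N\wedge\operatorname{rank}\Sigma$, so $s_i=0$ for $i>N_*$. For $i\le N_*$, the classical location $\gamma_i>0$ is defined by $N\varrho([\gamma_i^2,\infty))=i-1/2$. Since $i-1/2$ is not an integer, $\gamma_i\in\mathbb S$.

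**Theorem 2.1** (Eigenvector overlaps). *Suppose that Assumptions 1–6 hold. Then*

$$\left|\langle\boldsymbol\xi_i,D\boldsymbol\xi_j\rangle-\delta_{ij}\frac{\langle\Im\Pi(\gamma_i)D\rangle}{2\Im m(\gamma_i)}\right|\prec N^{-1/2},\tag{2.3}$$

*uniformly in $1\le i,j\le N_*$ and in deterministic $D\in\mathbb C^{(M+N)\times(M+N)}$ with $\|D\|\lesssim1$.*

Choosing $D$ with a single nonzero block gives the following.

**Corollary 2.2** (Singular vector overlaps). *In the same setting, for deterministic $D_1,D_2,D_3$ of bounded norm and matching sizes,*

$$\left|\langle\mathbf u_i,D_1\mathbf u_j\rangle-\delta_{ij}\frac{\langle\Im\Gamma(\gamma_i)D_1\rangle}{\Im m(\gamma_i)}\right|+\big|\langle\mathbf v_i,D_2\mathbf v_j\rangle-\delta_{ij}\langle D_2\rangle\big|+\big|\langle\mathbf u_i,D_3\mathbf v_j\rangle\big|\prec N^{-1/2}.$$

**Remark 2.3** (Comparison of rates). In [15], the index $N_1+\dots+N_{k-1}+i$ is written as $(k,i)$. The bound proved there is (2.3) with right-hand side $(N\mathfrak n_{k,i}\mathfrak n_{\ell,j})^{-1/6}$, where $\mathfrak n_{k,i}=i\wedge(N_k+1-i)$. Since $\mathfrak n_{k,i}\le N$, Theorem 2.1 implies [15, Theorem 2.2] in full.

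The exponent $1/2$ cannot be improved. For Gaussian $X$, the vector $\mathbf v_i$ is uniform on the sphere up to sign, so its overlap with a projection of rank $\lfloor N/2\rfloor$ fluctuates on the scale $N^{-1/2}$.

**Remark 2.4** (Shrinkage and scope). By (2.1), $\langle\Gamma(w)\Sigma\rangle=-w-1/m(w)$. Hence the oracle shrinkages satisfy

$$\langle\mathbf u_i,\Sigma\mathbf u_i\rangle=|m(\gamma_i)|^{-2}+O_\prec(N^{-1/2}).$$

The loss bounds in [15, Section 3] depend on multi-resolvent estimates only through the overlap theorem, so they can also be based on the present proof. We do not reprove the local laws of [15] on general scales, which Theorem 2.1 does not require.

## 3 Resolvent bounds on a single scale

Assumptions 1–6 are in force from now on.

### 3.1 The single resolvent local law and the Dyson equation

We use the following results of Knowles and Yin [11], written in the variable $w=\sqrt z$. All four are also inputs to [15].

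**Proposition 3.1** (Knowles–Yin). *There is a constant $\tau'>0$ such that the following statements hold, where*

$$\mathbb D:=\{w:\operatorname{dist}(\Re w,\mathbb S)\le\tau',\ 0\le\Im w\le\tau'\}.$$

*(i) On $\mathbb D$ we have $\Re w\asymp1$, $|\mathfrak m(w^2)|\asymp1$ and $\min_i|1+\mathfrak m(w^2)\sigma_i|\gtrsim1$. In particular, $\|\Pi(w)\|\lesssim1$.*

*(ii) Each $\mathfrak x_k:=\mathfrak m(\mathfrak a_k)$ is real and satisfies $f'(\mathfrak x_k)=0$ and $|f''(\mathfrak x_k)|\asymp1$.*

*(iii) Fix $\varepsilon>0$. Uniformly in $w\in\mathbb D$ with $\Im w\ge N^{-1+\varepsilon}$ and in deterministic vectors $\mathfrak u,\mathfrak v$ of bounded norm,*

$$|\langle\mathfrak u,(G(w)-\Pi(w))\mathfrak v\rangle|\prec(N\Im w)^{-1/2}.$$

*(iv) $|s_i-\gamma_i|\prec N^{-2/3}$, uniformly in $i\le N_*$.*

For (i) and (ii), see [11, Lemmas 2.5, 4.10, A.3, A.4 and A.6]. Statements (iii) and (iv) are weakened forms of [11, Theorems 3.6 and 3.12].

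Next we record some algebra. Define the $(M+N)\times(M+N)$ matrices

$$\mathbf I_M=\operatorname{diag}(I_M,0),\quad\mathbf I_N=\operatorname{diag}(0,I_N),\quad\mathbf\Sigma_M=\operatorname{diag}(\Sigma,0),\quad\mathbf I=\mathbf I_M+\mathbf I_N,\quad\mathbf I^-=\mathbf I_M-\mathbf I_N.$$

The letter $J$ always denotes one of $\mathbf\Sigma_M,\mathbf I_N$, and $J'$ denotes the other. Sums over $J$ run over these two choices.

For $\alpha=(i,\mu)$, let $\partial_\alpha=\partial/\partial x_\alpha$ and

$$\Delta^\alpha:=\mathbf\Sigma_M^{1/2}\mathbf e_i\mathbf e_{M+\mu}^\top+\mathbf e_{M+\mu}\mathbf e_i^\top\mathbf\Sigma_M^{1/2}.$$

Then $H=\sum_\alpha x_\alpha\Delta^\alpha$, $\partial_\alpha G=-G\Delta^\alpha G$ and $G^\top=G$. Direct summation gives, for any matrix $R$,

$$\mathscr S[R]:=\frac1N\sum_\alpha\Delta^\alpha R\Delta^\alpha=\mathscr S_{\mathrm d}[R]+\frac1N\sum_JJR^\top J',\qquad\mathscr S_{\mathrm d}[R]:=\sum_J\langle RJ'\rangle J,\tag{3.1}$$

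$$\sum_\alpha\operatorname{tr}(\Delta^\alpha R)\,\Delta^\alpha=\sum_JJ(R+R^\top)J'.\tag{3.2}$$

Equation (2.1) becomes the matrix Dyson equation

$$-\Pi(w)^{-1}=w+\mathscr S_{\mathrm d}[\Pi(w)].\tag{3.3}$$

Write $G_k=G(w_k)$. The resolvent identity and the relation $H\mathbf I^-=-\mathbf I^-H$ give

$$(w_1-w_2)G_1G_2=G_1-G_2,\qquad-(w_1+w_2)G_1\mathbf I^-G_2=G_1\mathbf I^-+\mathbf I^-G_2.\tag{3.4}$$

The same relation gives $\operatorname{tr}(HG\mathbf I^-)=0$, while $\operatorname{tr}(\mathscr S_{\mathrm d}[\Pi]\Pi\mathbf I^-)=0$ by (3.1). Since $wG=HG-\mathbf I$ and $w\Pi=-\mathscr S_{\mathrm d}[\Pi]\Pi-\mathbf I$, we obtain

$$\operatorname{tr}(G(w)\mathbf I^-)=\operatorname{tr}(\Pi(w)\mathbf I^-)=(N-M)/w.\tag{3.5}$$

### 3.2 Traces with regular matrices

For $E\in\mathbb S$ we have $\Im\Gamma(E)=\Im m(E)\,\Gamma(E)\Sigma\Gamma(E)^*$. The centring in (2.3) is therefore given by the functional

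$$\theta_E(D):=\frac{\langle\Im\Pi(E)D\rangle}{2\Im m(E)}=\frac12\Big\langle\big(\Pi(E)\mathbf\Sigma_M\Pi(E)^*+\mathbf I_N\big)D\Big\rangle.\tag{3.6}$$

Clearly $|\theta_E(D)|\lesssim\|D\|$ and $\theta_E(\mathbf I_N)=1/2$. By (3.5), $\operatorname{tr}(\Pi(E)\mathbf I^-)$ is real. Hence

$$\theta_E(\mathbf I^-)=0,\qquad\theta_E(\mathbf I)=1.\tag{3.7}$$

**Definition 3.2** (Regular matrices). Let $E\in\mathbb S$. A deterministic matrix $A$ with $\|A\|\lesssim1$ is *$E$-regular* if $\theta_E(A)=0$, or equivalently, if $\langle\Pi(E)A\rangle=\langle\Pi(E)^*A\rangle$.

Since $\Im\Pi(E)$ is real and symmetric, regularity of $A$ passes to $A^\top$, $\bar A$ and $A^*$. By (3.7), $D-\theta_E(D)$ is $E$-regular for every bounded deterministic $D$.

The next lemma, proved in Section 6.1, contains all the analysis near the edges that we need.

**Lemma 3.3** (Continuity and nondegeneracy). *Uniformly in $w_1,w_2\in\mathbb D$ and $E_1,E_2\in\mathbb S$,*

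$$\|\Pi(w_1)-\Pi(w_2)\|\lesssim|w_1-w_2|^{1/3},\tag{3.8}$$

$$|\theta_{E_1}(\Pi(E_2)\mathbf\Sigma_M)|\gtrsim1,\tag{3.9}$$

$$|\theta_{E_1}(D)-\theta_{E_2}(D)|\lesssim|E_1-E_2|\,\|D\|.\tag{3.10}$$

Fix $\varepsilon\in(0,1/10)$ and set

$$L:=N^\varepsilon,\qquad\eta:=L/N.$$

We call a pair $(E,w)$ *admissible* if $E\in\mathbb S$, $|\Im w|=\eta$ and $|w-E|\le N^{-1/2}$. Note that $\Re w$ may lie slightly outside $\mathbb S$. Given admissible pairs $(E_1,w_1)$ and $(E_2,w_2)$, write

$$G_k:=G(w_k),\qquad\Pi_k:=\Pi(E_k),\qquad\Upsilon_k:=G_k-\Pi_k.$$

Here $\Pi_k$ is the boundary value from the upper half-plane, whatever the sign of $\Im w_k$. For $E_1$-regular matrices $A_1,A_2$, we study the two traces

$$Z_1:=\operatorname{tr}(\Upsilon_1A_1),\qquad Z_2:=\operatorname{tr}(G_1A_1G_2A_2).$$

**Definition 3.4** (Control parameter). For deterministic $\psi=\psi(N)$, we say that $\mathcal H(\psi)$ holds if

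$$|Z_1|\prec\psi\qquad\text{and}\qquad|Z_2|\prec\psi^2,$$

uniformly in the admissible pairs and in the $E_1$-regular matrices $A_1,A_2$.

By homogeneity, the constant in $\|A_k\|\lesssim1$ plays no role in this definition.

**Theorem 3.5** (Traces with regular matrices). *$\mathcal H(N^{1/2}L^{3/2})$ holds.*

### 3.3 Proof of the main result

We divide the spectrum into windows of length $\eta$. Let

$$\mathbb L:=\{a\in\eta\mathbb Z:\operatorname{dist}(a,\mathbb S)<N^{-1/2}/2\}.$$

For $a\in\mathbb L$, choose $E(a)\in\mathbb S$ with $|a-E(a)|\le N^{-1/2}/2$, so that the pairs $(E(a),a\pm\mathrm i\eta)$ are admissible. Let $P_a$ be the spectral projection of $H$ onto $[a,a+\eta)$. The spectral theorem gives

$$0\le P_a\le2\eta\,\Im G(a+\mathrm i\eta).\tag{3.11}$$

By Proposition 3.1(iv), the event $\Omega:=\{\max_{i\le N_*}|s_i-\gamma_i|\le N^{-1/2}/4\}$ holds with high probability. On $\Omega$, each positive eigenvalue of $H$ lies in one of the windows.

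**Lemma 3.6** (Window estimate). *If $\mathcal H(\psi)$ holds, then uniformly in $a,b\in\mathbb L$ and in deterministic $D$ with $\|D\|\lesssim1$,*

$$\big\|P_a\big(D-\theta_{E(a)}(D)\big)P_b\big\|_{\mathrm F}\prec\eta\psi.$$

*Proof.* The matrix $A=D-\theta_{E(a)}(D)$ and its adjoint are $E(a)$-regular. By (3.11),

$$\|P_aAP_b\|_{\mathrm F}^2=\operatorname{tr}(P_aAP_bA^*)\le4\eta^2\operatorname{tr}\big(\Im G(a+\mathrm i\eta)\,A\,\Im G(b+\mathrm i\eta)\,A^*\big).$$

The last trace is a linear combination of four traces of the form $Z_2$. ∎

*Proof of Theorem 2.1.* On $\Omega$, let $a,b\in\mathbb L$ label the windows containing $s_i$ and $s_j$. Then $|E(a)-\gamma_i|\le N^{-1/2}$, and (3.10) yields

$$\big|\langle\boldsymbol\xi_i,D\boldsymbol\xi_j\rangle-\delta_{ij}\theta_{\gamma_i}(D)\big|\le\max_{a,b\in\mathbb L}\big\|P_a\big(D-\theta_{E(a)}(D)\big)P_b\big\|_{\mathrm F}+O(N^{-1/2}).$$

There are $O(N^2)$ pairs $(a,b)$. By Theorem 3.5 and Lemma 3.6, the right-hand side is

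$$O_\prec(\eta N^{1/2}L^{3/2})=O_\prec(N^{-1/2+5\varepsilon/2}).$$

Since $\varepsilon$ can be taken arbitrarily small, (2.3) follows. ∎

## 4 A self-improving estimate

In Sections 4 and 5, the pairs $(E_1,w_1)$ and $(E_2,w_2)$ are admissible, and *regular* means $E_1$-regular. All estimates are uniform in these pairs and in the deterministic matrices and vectors involved.

### 4.1 Preliminaries

Put $Q_k:=|G_k|^{1/2}$. By the spectral theorem,

$$G_k=Q_kU_kQ_k,\qquad G_k^*=Q_kU_k^*Q_k,\qquad U_k\text{ unitary}.\tag{4.1}$$

**Lemma 4.1** (Absolute values of resolvents). *Assume $\mathcal H(\psi)$ with $\psi\ge N^{1/2}$. Let $\mathfrak u$ be a deterministic vector of bounded norm, and let $A$ be regular. Then, for $k=1,2$,*

$$\|Q_k\|^2\le1/\eta,\qquad\|Q_k\mathfrak u\|\prec1,\qquad\|Q_k\|_{\mathrm F}^2\prec N,\tag{4.2}$$

$$\|Q_1AQ_k\|_{\mathrm F}+\|Q_kAQ_1\|_{\mathrm F}\prec\psi.\tag{4.3}$$

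*Proof.* We work on $\Omega$. The projection $P_\circ:=\mathbf I-\sum_aP_a$ then corresponds to the nonpositive eigenvalues of $H$. Since $\Re w_k\asymp1$ and $|\Im w_k|=\eta$,

$$\|Q_kP_\circ\|\lesssim1,\qquad\|Q_kP_a\|^2\le\frac2{|a-w_k|},\qquad\sum_{a\in\mathbb L}\frac\eta{|a-w_k|}\lesssim\log N.\tag{4.4}$$

By (3.11) and Proposition 3.1(iii), we have $\|P_a\mathfrak u\|^2\prec\eta$. Thus

$$\|Q_k\mathfrak u\|^2\lesssim1+\sum_a\frac{\|P_a\mathfrak u\|^2}{|a-w_k|}\prec1.$$

Summing these two bounds over the coordinate vectors gives $\operatorname{tr}P_a\prec N\eta$ and $\|Q_k\|_{\mathrm F}^2\prec N$. The bound on $\|Q_k\|$ is trivial, so (4.2) is proved.

For (4.3), it suffices to bound $\|Q_1AQ_2\|_{\mathrm F}$, since we may take adjoints and may choose the two pairs equal. By regularity and (3.10),

$$|\theta_{E(a)}(A)|^2\lesssim|E(a)-E_1|^2\lesssim|a-w_1|^2+N^{-1}\lesssim|a-w_1|.$$

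Lemma 3.6 therefore gives

$$\|P_aAP_b\|_{\mathrm F}^2\prec\eta^2\psi^2+\delta_{ab}|\theta_{E(a)}(A)|^2\operatorname{tr}P_a\prec\eta^2\psi^2+\delta_{ab}N\eta\,|a-w_1|.$$

Combining this with (4.2) and (4.4), we conclude that

$$\|Q_1AQ_2\|_{\mathrm F}^2\lesssim\|Q_1\|_{\mathrm F}^2+\|Q_2\|_{\mathrm F}^2+\sum_{a,b}\frac{\|P_aAP_b\|_{\mathrm F}^2}{|a-w_1||b-w_2|}\prec N+\psi^2\lesssim\psi^2.\qquad∎$$

**Lemma 4.2** (Resolvent chains). *Assume $\mathcal H(\psi)$ with $\psi\ge N^{1/2}$, and fix $r\ge0$. Let $\tilde G_0,\dots,\tilde G_r\in\{G_1,G_1^*,G_2,G_2^*\}$, and let $D_0,\dots,D_r$ be deterministic matrices of bounded norm. Suppose that $r$ of these $r+1$ matrices are regular and cyclically adjacent to $G_1$ or $G_1^*$ in the trace below. Then*

$$\big|\operatorname{tr}(\tilde G_0D_0\cdots\tilde G_rD_r)\big|\prec\begin{cases}N,&r=0,\\NL^{-1/2}\psi,&r=1,\\NL^{-1}\psi^r,&r\ge2.\end{cases}$$

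*Proof.* Insert (4.1). Apart from unitaries, the trace has $r$ factors whose Frobenius norms are $O_\prec(\psi)$ by (4.3), and one further factor $Q_kDQ_l$. By (4.2), this last factor has trace norm $O_\prec(N)$, Frobenius norm $O_\prec(\sqrt{N/\eta})$ and operator norm $O(1/\eta)$. Apply Hölder's inequality with these three norms in the three respective cases, and use $\sqrt{N/\eta}=NL^{-1/2}$ and $1/\eta=NL^{-1}$. ∎

### 4.2 Iteration: proof of Theorem 3.5

**Proposition 4.3** (Self-improving estimate). *Assume $\mathcal H(\psi)$ with $N^{1/2}L^{3/2}\le\psi\le N^2$. Then*

$$|Z_n|\prec L^{-1/2}\psi^n,\qquad n=1,2.$$

*In particular, $\mathcal H(L^{-1/4}\psi)$ holds.*

*Proof of Theorem 3.5.* The bound $\|G_k\|\le N$ gives $\mathcal H(N^2)$. After at most $\lceil6/\varepsilon\rceil$ applications of Proposition 4.3, we reach $\mathcal H(\psi)$ for some $\psi\le N^{1/2}L^{3/2}$. ∎

### 4.3 Integration by parts: proof of Proposition 4.3

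For a matrix-valued function $W$ of $X$, set

$$F_\alpha:=\operatorname{tr}(\Delta^\alpha W),\qquad\underline{\operatorname{tr}HW}:=\sum_\alpha\Big(x_\alpha F_\alpha-\frac1N\partial_\alpha F_\alpha\Big).$$

The following representation is proved in Section 5.

**Proposition 4.4** (Representation). *Let $\psi$ be as in Proposition 4.3, let $n\in\{1,2\}$, and suppose that $\Im w_n>0$. There is a deterministic matrix $B$ with $\|B\|\lesssim1$ such that both matrices $BJ$ are regular and*

$$Z_n=-\underline{\operatorname{tr}HW}+O_\prec(L^{-1/2}\psi^n),\qquad W:=\begin{cases}G_1B,&n=1,\\G_2A_2G_1B,&n=2.\end{cases}$$

*Proof of Proposition 4.3.* Replacing all $w_k$ and $A_k$ by their complex conjugates turns $Z_n$ into $\bar Z_n$. For $n=1$, this uses $\langle\Pi_1\bar A_1\rangle=\langle\Pi_1^*\bar A_1\rangle$. We may therefore assume $\Im w_n>0$ and take $W$ from Proposition 4.4.

Fix an integer $p\ge2$ and write

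$$Z:=Z_n,\qquad y:=L^{-1/2}\psi^n,\qquad\Lambda:=|Z|+y,\qquad\Phi:=Z^{p-1}\bar Z^p,\qquad g_\alpha:=F_\alpha\Phi.$$

Then $1\le y\le\Lambda\prec\psi^n$. The product rule gives the exact identity

$$\mathbb E|Z|^{2p}=\mathbb E\big[(Z+\underline{\operatorname{tr}HW})\Phi\big]-\mathbb E\Big[\frac1N\sum_\alpha F_\alpha\partial_\alpha\Phi\Big]-\sum_\alpha\mathbb E\Big[x_\alpha g_\alpha-\frac1N\partial_\alpha g_\alpha\Big].\tag{4.5}$$

We show that each of the three terms is $O_\prec(y\,\mathbb E\Lambda^{2p-1})$. Bounds in the sense of $\prec$ may be used inside these expectations. Indeed, $\|G_k\|\le N$ for every real $X$, so all integrands have second moments at most $N^{C}$, while the dominating quantities are at least $N^{-C}$. The exceptional events are thus negligible by the Cauchy–Schwarz inequality.

For the first term, the required bound is immediate from Proposition 4.4.

*The second term.* We have $\partial_\alpha Z=-\operatorname{tr}(\Delta^\alpha R)$, where

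$$R=\begin{cases}G_1A_1G_1,&n=1,\\G_1A_1G_2A_2G_1+G_2A_2G_1A_1G_2,&n=2.\end{cases}$$

By (3.2),

$$\frac1N\sum_\alpha F_\alpha\partial_\alpha Z=-\frac1N\sum_J\operatorname{tr}\big(WJ(R+R^\top)J'\big).$$

The product $WJ$ ends in $G_1(BJ)$. Hence each chain on the right contains $2n$ regular matrices, all adjacent to a factor $G_1$, and one further matrix $J'$. By Lemma 4.2, the expression is $O_\prec(L^{-1}\psi^{2n})=O_\prec(y^2)$. The same holds with $\bar Z$ in place of $Z$, on replacing $R$ by $\bar R$. Consequently,

$$\Big|\frac1N\sum_\alpha F_\alpha\partial_\alpha\Phi\Big|\prec y^2\Lambda^{2p-2}\le y\Lambda^{2p-1}.$$

*The third term.* Fix $\alpha$. For $t\in[0,1]$, let the superscript $(t)$ indicate that $x_\alpha$ is replaced by $tx_\alpha$. Expand $g_\alpha$ to first order and $\partial_\alpha g_\alpha$ to order zero around $x_\alpha=0$. The Taylor coefficients are independent of $x_\alpha$. Since $\mathbb Ex_\alpha=0$ and $\mathbb Ex_\alpha^2=1/N$, their contributions cancel, leaving

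$$\Big|\mathbb E\Big[x_\alpha g_\alpha-\frac1N\partial_\alpha g_\alpha\Big]\Big|\le\mathbb E\Big[\Big(|x_\alpha|^3+\frac{|x_\alpha|}N\Big)\sup_t\big|(\partial_\alpha^2g_\alpha)^{(t)}\big|\Big].\tag{4.6}$$

By (4.2), the matrices $\hat\Delta_k:=Q_k\Delta^\alpha Q_k$ and $Q_1B\Delta^\alpha Q_k$ have norm $O_\prec(1)$. Their rank is at most two. Since $|x_\alpha|\prec N^{-1/2}$, the matrix

$$V_k:=\big(U_k^*+(t-1)x_\alpha\hat\Delta_k\big)^{-1}$$

satisfies $\sup_t\|V_k\|\le2$ with high probability. By (4.1), $G_k^{(t)}=Q_kV_kQ_k$, and therefore

$$(\partial_\alpha^rG_k)^{(t)}=(-1)^rr!\;Q_k(V_k\hat\Delta_k)^rV_kQ_k.$$

For $r\le2$, this has the form $Q_kVQ_k$ with $\sup_t\|V\|\prec1$, where $V$ has rank at most two if $r\ge1$.

With such matrices $V,V'$, the first and second derivatives of $Z$ are sums of terms

$$\operatorname{tr}(V\,Q_1A_1Q_1)\ \text{ with }\operatorname{rank}V\le2\quad(n=1),\qquad\operatorname{tr}(V\,Q_1A_1Q_2\,V'\,Q_2A_2Q_1)\quad(n=2).$$

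Likewise, $F_\alpha$ and its first two derivatives are sums of terms

$$\operatorname{tr}(V\,Q_1B\Delta^\alpha Q_1)\quad(n=1),\qquad\operatorname{tr}(V\,Q_2A_2Q_1\,V'\,Q_1B\Delta^\alpha Q_2)\quad(n=2).$$

From (4.3) we obtain

$$\sup_t|(\partial_\alpha^rZ)^{(t)}|\prec\psi^n\quad(r=1,2),\qquad\sup_t|(\partial_\alpha^rF_\alpha)^{(t)}|\prec\psi^{n-1}\quad(r=0,1,2).$$

In particular, $\sup_t|Z^{(t)}|\prec|Z|+N^{-1/2}\psi^n\le\Lambda$. The product rule and $\Lambda\prec\psi^n$ now give

$$\sup_t|(\partial_\alpha^2g_\alpha)^{(t)}|\prec\psi^{n-1}\sum_{r=0}^2\psi^{rn}\Lambda^{2p-1-r}\prec\psi^{3n-1}\Lambda^{2p-3}.$$

Insert this into (4.6) and sum over the $O(N^2)$ values of $\alpha$. The third term in (4.5) is then dominated by

$$N^{1/2}\psi^{3n-1}\,\mathbb E\Lambda^{2p-3}=\frac{N^{1/2}L^{3/2}}\psi\,y^3\,\mathbb E\Lambda^{2p-3}\le y\,\mathbb E\Lambda^{2p-1}.$$

*Conclusion.* For every $\delta>0$, these bounds and Hölder's inequality yield

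$$\mathbb E\Lambda^{2p}\lesssim\mathbb E|Z|^{2p}+y^{2p}\lesssim N^\delta y\,\big(\mathbb E\Lambda^{2p}\big)^{1-1/(2p)}.$$

Thus $(\mathbb E\Lambda^{2p})^{1/(2p)}\lesssim N^\delta y$. Since $p$ and $\delta$ are arbitrary, Markov's inequality gives $|Z|\prec y$. ∎

## 5 Representation by underlined terms

This section proves Proposition 4.4. The matrix $B$ is supplied by the following lemma, whose proof is in Section 6.2.

**Lemma 5.1** (Stability equation up to block scalars). *Let $E_1,E_2\in\mathbb S$, and let $A$ be $E_1$-regular. There are a deterministic matrix $B$ and scalars $c_\pm$, with $\|B\|+|c_+|+|c_-|\lesssim1$, such that $B\mathbf\Sigma_M$ and $B\mathbf I_N$ are $E_1$-regular and*

$$B\Pi_2^{-1}-\mathscr S_{\mathrm d}[\Pi_1B]=A+c_+(E_1-E_2)\mathbf I+c_-\mathbf I^-.\tag{5.1}$$

Recall that $\Im w_n>0$. Proposition 3.1(iii) and (3.8) give

$$|\langle\Upsilon_nJ'\rangle|\prec L^{-1/2}+N^{-1/6}\lesssim L^{-1/2}.\tag{5.2}$$

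Moreover, by (3.1) and (3.3),

$$w_n+\mathscr S[G_n]=-\Pi_n^{-1}+(w_n-E_n)+\mathscr S_{\mathrm d}[\Upsilon_n]+\frac1N\sum_JJG_nJ'.\tag{5.3}$$

### 5.1 One regular matrix

Apply Lemma 5.1 with $A=A_1$ and $E_2=E_1$. For $W=G_1B$, the identity $HG_1=\mathbf I+w_1G_1$ gives

$$\underline{\operatorname{tr}HW}=\operatorname{tr}B+\operatorname{tr}\big((w_1+\mathscr S[G_1])G_1B\big).$$

We insert (5.3) and use

$$\operatorname{tr}B-\operatorname{tr}(\Pi_1^{-1}G_1B)=-\operatorname{tr}(\Upsilon_1B\Pi_1^{-1}),\qquad\operatorname{tr}(\mathscr S_{\mathrm d}[\Upsilon_1]\Pi_1B)=\operatorname{tr}(\Upsilon_1\mathscr S_{\mathrm d}[\Pi_1B]).$$

Together with (5.1), this yields

$$\begin{aligned}Z_1+\underline{\operatorname{tr}HW}={}&-c_-\operatorname{tr}(\Upsilon_1\mathbf I^-)+(w_1-E_1)\operatorname{tr}(G_1B)\\&+\sum_J\langle\Upsilon_1J'\rangle\operatorname{tr}(\Upsilon_1BJ)+\frac1N\sum_J\operatorname{tr}\big(G_1(BJ)G_1J'\big).\end{aligned}$$

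By (3.5), $\operatorname{tr}(\Upsilon_1\mathbf I^-)=(N-M)(w_1^{-1}-E_1^{-1})=O(N^{1/2})$. The second term is $O_\prec(N^{1/2})$ by Lemma 4.2 with $r=0$. The third is $O_\prec(L^{-1/2}\psi)$ by (5.2) and $\mathcal H(\psi)$. The fourth is $O_\prec(L^{-1/2}\psi)$ by Lemma 4.2 with $r=1$. Since $N^{1/2}\le L^{-1/2}\psi$, the case $n=1$ follows.

### 5.2 Two regular matrices

Apply Lemma 5.1 with $A=A_1$, and put $\mathcal T(D):=\operatorname{tr}(G_1DG_2A_2)$, so that $Z_2=\mathcal T(A_1)$. By Lemma 4.2 with $r=1$,

$$|\mathcal T(D)|\prec NL^{-1/2}\psi\qquad\text{for deterministic }D\text{ with }\|D\|\lesssim1.\tag{5.4}$$

For $W=G_2A_2G_1B$, differentiating each of the two resolvents gives

$$\underline{\operatorname{tr}HW}=\operatorname{tr}(G_1BA_2)+\mathcal T\big(B(w_2+\mathscr S[G_2])\big)+\mathcal T\big(\mathscr S[G_1B]\big).$$

Insert (5.3) in the second term. In the third, use (3.1) and $\mathscr S_{\mathrm d}[G_1B]=\mathscr S_{\mathrm d}[\Pi_1B]+\mathscr S_{\mathrm d}[\Upsilon_1B]$. By (5.1), we arrive at

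$$\begin{aligned}Z_2+\underline{\operatorname{tr}HW}={}&\operatorname{tr}(G_1BA_2)+(w_2-E_2)\mathcal T(B)-c_+(E_1-E_2)\mathcal T(\mathbf I)-c_-\mathcal T(\mathbf I^-)\\&+\sum_J\Big[\langle\Upsilon_2J'\rangle\,\mathcal T(BJ)+\langle\Upsilon_1BJ\rangle\,\mathcal T(J')\Big]\\&+\frac1N\sum_J\Big[\operatorname{tr}\big(G_1(BJ)G_2J'G_2A_2\big)+\operatorname{tr}\big(G_1(BJ)^\top G_1J'G_2A_2\big)\Big].\end{aligned}$$

*First line.* By (3.4), $|w_1+w_2|\gtrsim1$ and Lemma 4.2 with $r=0$,

$$|\operatorname{tr}(G_1BA_2)|+|(w_1-w_2)\mathcal T(\mathbf I)|+|\mathcal T(\mathbf I^-)|\prec N.$$

Using also $|w_k-E_k|\le N^{-1/2}$ and (5.4), we find that the first line is

$$O_\prec(N+N^{1/2}L^{-1/2}\psi)=O_\prec(L^{-1/2}\psi^2).$$

*Second line.* Since $BJ$ is regular, $\mathcal H(\psi)$ gives $|\mathcal T(BJ)|\prec\psi^2$ and $|\langle\Upsilon_1BJ\rangle|\prec\psi/N$, for either sign of $\Im w_1$. By (5.2) and (5.4), both products are $O_\prec(L^{-1/2}\psi^2)$.

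*Third line.* Lemma 4.2 with $r=2$ bounds it by $O_\prec(L^{-1}\psi^2)$.

This proves the case $n=2$, and with it Proposition 4.4. ∎

## 6 Proof of the deterministic lemmas

The arguments of this section use only the assumptions, Proposition 3.1(i)–(ii), and the identities (3.1)–(3.7).

### 6.1 Continuity and nondegeneracy: proof of Lemma 3.3

*Proof of (3.8).* We use a positivity argument of a kind familiar from free convolution; compare [1]. Set

$$z_k=w_k^2,\qquad\mathfrak m_k=\mathfrak m(z_k),\qquad T_k=\mathfrak m_k\Sigma(1+\mathfrak m_k\Sigma)^{-1},\qquad\beta=1-\langle T_1T_2\rangle.$$

Taking differences and imaginary parts in (2.1), we find

$$z_1-z_2=\frac{\mathfrak m_1-\mathfrak m_2}{\mathfrak m_1\mathfrak m_2}\,\beta,\qquad\Im z_k=\frac{\Im\mathfrak m_k}{|\mathfrak m_k|^2}\big(1-\langle|T_k|^2\rangle\big).\tag{6.1}$$

The second identity and continuity give $\langle|T_k|^2\rangle\le1$ on $\mathbb D$, with equality when $w_k\in\mathbb S$. Furthermore,

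$$T_1^*-T_2=(\bar{\mathfrak m}_1-\mathfrak m_2)\,\Sigma(1+\bar{\mathfrak m}_1\Sigma)^{-1}(1+\mathfrak m_2\Sigma)^{-1}.\tag{6.2}$$

Let $d:=|\bar{\mathfrak m}_1-\mathfrak m_2|$. Since $\Im\mathfrak m_1,\Im\mathfrak m_2\ge0$, we have $d\ge|\mathfrak m_1-\mathfrak m_2|$ and $d\ge\Im\mathfrak m_1$. Assumptions 1 and 4 give $\langle\Sigma^2\rangle\gtrsim1$, so

$$2|\beta|\ge2\Re\beta\ge\langle|T_1^*-T_2|^2\rangle\gtrsim d^2.\tag{6.3}$$

By (6.1), it follows that

$$|\mathfrak m_1-\mathfrak m_2|\lesssim|z_1-z_2|^{1/3}.\tag{6.4}$$

Proposition 3.1(i) gives $\|\Pi(w_1)-\Pi(w_2)\|\lesssim|w_1-w_2|+|\mathfrak m_1-\mathfrak m_2|$, which proves (3.8). ∎

*Proof of (3.9).* Now take $w_k=E_k\in\mathbb S$. By (3.6),

$$\theta_{E_1}(\Pi(E_2)\mathbf\Sigma_M)=-\frac q{2E_1^2E_2},\qquad q:=\big\langle\Sigma^2\,|1+\mathfrak m_1\Sigma|^{-2}(1+\mathfrak m_2\Sigma)^{-1}\big\rangle.$$

We must show that $|q|\gtrsim1$. Since $\langle|T_1|^2\rangle=1$, identity (6.2) gives

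$$\beta=\langle T_1(T_1^*-T_2)\rangle=\mathfrak m_1(\bar{\mathfrak m}_1-\mathfrak m_2)\,q.\tag{6.5}$$

As $d>0$, we deduce from (6.3) that $|q|\gtrsim d$.

Let $\delta>0$ be a small constant, and let $c(\delta)$ be as in Assumption 6. If $d\ge\delta\wedge c(\delta)$, we are done. Otherwise $\varrho(z_1)\le d<c(\delta)$, so $z_1$ lies within $\delta$ of some edge $\mathfrak a_\ell$. By (6.4) and $|\mathfrak m_1-\mathfrak m_2|\le\delta$, both $\mathfrak m_1$ and $\mathfrak m_2$ equal $\mathfrak x_\ell+O(\delta^{1/3})$. Hence

$$q=\big\langle\Sigma^2(1+\mathfrak x_\ell\Sigma)^{-3}\big\rangle+O(\delta^{1/3})=-\tfrac12\mathfrak x_\ell f''(\mathfrak x_\ell)+O(\delta^{1/3}).$$

The last step uses $2f'(x)+xf''(x)=-2\langle\Sigma^2(1+x\Sigma)^{-3}\rangle$ and $f'(\mathfrak x_\ell)=0$. The implicit constants do not depend on $\delta$. Proposition 3.1(i)–(ii) therefore gives $|q|\gtrsim1$ once $\delta$ is small enough. ∎

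*Proof of (3.10).* Combining (6.1) and (6.5), we get

$$(z_1-z_2)\frac{\mathfrak m_2}q=(\mathfrak m_2-\mathfrak m_1)(\mathfrak m_2-\bar{\mathfrak m}_1)=2\mathfrak m_2\,\Re(\mathfrak m_2-\mathfrak m_1)+|\mathfrak m_1|^2-|\mathfrak m_2|^2.\tag{6.6}$$

The definition of $q$ shows that $|\Im q|\lesssim\Im\mathfrak m_2$. Since $|q|\gtrsim1$, also $|\Im(\mathfrak m_2/q)|\lesssim\Im\mathfrak m_2$. Take imaginary parts in (6.6) and divide by $\Im\mathfrak m_2>0$ to obtain

$$|\Re\mathfrak m_1-\Re\mathfrak m_2|\lesssim|z_1-z_2|.$$

Returning to (6.6), we then have $\big||\mathfrak m_1|^2-|\mathfrak m_2|^2\big|\lesssim|z_1-z_2|$. Thus $\Re\mathfrak m(E^2)$ and $|\mathfrak m(E^2)|^2$ are Lipschitz on $\mathbb S$. By Proposition 3.1(i), so is the matrix

$$\Gamma(E)\Sigma\Gamma(E)^*=E^{-2}\,\Sigma\big(1+2\Re\mathfrak m(E^2)\,\Sigma+|\mathfrak m(E^2)|^2\Sigma^2\big)^{-1}$$

in the operator norm. In view of (3.6), this proves (3.10). ∎

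### 6.2 The auxiliary matrix: proof of Lemma 5.1

Write $\theta=\theta_{E_1}$ and $m_k=m(E_k)$. Define

$$B:=(A-b_M\mathbf I_M-b_N\mathbf I_N)\Pi_2,\qquad b_M:=\frac{\theta(A\Pi_2\mathbf\Sigma_M)}{\theta(\Pi_2\mathbf\Sigma_M)},\qquad b_N:=\langle A\mathbf I_N\rangle.$$

By (3.9), the scalars $b_M,b_N$ and the matrix $B$ are bounded. We have $B\mathbf\Sigma_M=(A-b_M)\Pi_2\mathbf\Sigma_M$ and $B\mathbf I_N=m_2(A-b_N)\mathbf I_N$. Therefore

$$\theta(B\mathbf\Sigma_M)=0,\qquad2\theta(B\mathbf I_N)=\langle B\mathbf I_N\rangle=0,\tag{6.7}$$

which is the required regularity.

Since $\langle\Pi_1B\mathbf I_N\rangle=m_1\langle B\mathbf I_N\rangle=0$, we have $\mathscr S_{\mathrm d}[\Pi_1B]=\langle\Pi_1B\mathbf\Sigma_M\rangle\mathbf I_N$. Hence

$$R:=B\Pi_2^{-1}-\mathscr S_{\mathrm d}[\Pi_1B]-A$$

is a linear combination of $\mathbf I_M$ and $\mathbf I_N$ with bounded coefficients. By (3.7), it can be written as $R=\theta(R)\mathbf I+c_-\mathbf I^-$ with $|c_-|\lesssim1$.

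It remains to compute $\theta(R)$. By (3.6) and (6.7),

$$2\theta(B\Pi_1^{-1})=\langle\Pi_1^*B\mathbf\Sigma_M\rangle+m_1^{-1}\langle B\mathbf I_N\rangle=\langle\Pi_1B\mathbf\Sigma_M\rangle=2\theta(\mathscr S_{\mathrm d}[\Pi_1B]).$$

On the other hand, $\mathscr S_{\mathrm d}[\Pi_k]$ is a linear combination of $\mathbf\Sigma_M$ and $\mathbf I_N$. So (3.3) and (6.7) give $\theta(B\Pi_k^{-1})=-E_k\theta(B)$ for $k=1,2$. Since $\theta(A)=0$, we conclude that

$$\theta(R)=\theta(B\Pi_2^{-1})-\theta(B\Pi_1^{-1})=(E_1-E_2)\,\theta(B).$$

This is (5.1) with $c_+=\theta(B)$. ∎

## References

[1] P. Biane. *On the free convolution with a semi-circular distribution.* Indiana Univ. Math. J. **46** (1997), 705–718.

[2] G. Cipolloni, L. Erdős, J. Henheik and O. Kolupaiev. *Gaussian fluctuations in the equipartition principle for Wigner matrices.* Forum Math. Sigma **11** (2023), e74.

[3] G. Cipolloni, L. Erdős, J. Henheik and D. Schröder. *Optimal lower bound on eigenvector overlaps for non-Hermitian random matrices.* arXiv:2301.03549.

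[4] G. Cipolloni, L. Erdős and D. Schröder. *Eigenstate thermalization hypothesis for Wigner matrices.* Comm. Math. Phys. **388** (2021), 1005–1048.

[5] G. Cipolloni, L. Erdős and D. Schröder. *Optimal multi-resolvent local laws for Wigner matrices.* Electron. J. Probab. **27** (2022), 1–38.

[6] X. Ding, Y. Li and F. Yang. *Eigenvector distributions and optimal shrinkage estimators for large covariance and precision matrices.* arXiv:2404.14751.

[7] L. Erdős, J. Henheik and V. Riabov. *Anomalous rate of eigenstate thermalisation at singularities of the density of states.* arXiv:2607.03546.

[8] Y. He, A. Knowles and R. Rosenthal. *Isotropic self-consistent equations for mean-field random matrices.* Probab. Theory Related Fields **171** (2018), 203–249.

[9] J. Henheik and A. Knowles. *Optimal eigenstate thermalization by relabelling.* arXiv:2612.50453.

[10] A. Khorunzhy, B. Khoruzhenko and L. Pastur. *Asymptotic properties of large random matrices with independent entries.* J. Math. Phys. **37** (1996), 5033–5060.

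[11] A. Knowles and J. Yin. *Anisotropic local laws for random matrices.* Probab. Theory Related Fields **169** (2017), 257–352.

[12] O. Ledoit and S. Péché. *Eigenvectors of some large sample covariance matrix ensembles.* Probab. Theory Related Fields **151** (2011), 233–264.

[13] O. Ledoit and M. Wolf. *Nonlinear shrinkage estimation of large-dimensional covariance matrices.* Ann. Statist. **40** (2012), 1024–1060.

[14] J. O. Lee and K. Schnelli. *Local law and Tracy–Widom limit for sparse random matrices.* Probab. Theory Related Fields **171** (2018), 543–616.

[15] Z. Lin and G. Pan. *Eigenvector overlaps in large sample covariance matrices and nonlinear shrinkage estimators.* arXiv:2404.18173.

[16] A. Nykyforchyn. *Eigenstate thermalization hypothesis for sample covariance matrices with general covariance.* arXiv:2612.09201.

[17] J. W. Silverstein and S. I. Choi. *Analysis of the limiting spectral distribution of large dimensional random matrices.* J. Multivariate Anal. **54** (1995), 295–309.
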